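# The price of exact arithmetic in FFT algorithms for knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exact real arithmetic, Fast Fourier Transform computes the characteristic functions of knapsack polytopes almost $n$ times faster than Dynamic Programming. We prove that this gain must be paid for in precision. We consider programs without divisions or branching that are correct in exact arithmetic. They must keep relative error at most $\frac12$ for all costs $\|c\|_\infty\le R$ when each operation has worst-case relative error $e^{-p}$. The range $R$ is assumed to exceed an explicit polynomial in the dimensions.

For the product of $n\ge2$ polynomials of equal degree and total degree $D$, the optimal number of operations is $\Theta(D^2)$ if $\ln(8D)\le p\le R/2$. If $p\ge10R$, it is $(1+nR/p)D$ up to a factor $O(\ln^2D)$. For every fixed integer $s\ge1$ we give boolean knapsacks with $\|a\|_1=\Theta(n^s)$ for which computing the characteristic functions for all right-hand sides takes $\Omega(n\|a\|_1)$ operations whenever $p=O(R)$. This matches Dynamic Programming. No complexity hypothesis is used.

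**Keywords:** knapsack problem, Fast Fourier Transform, Dynamic Programming, numerical stability, lower bounds.

## 1 Introduction

**Motivation.** Nesterov [14] treats knapsack problems by multiplying generating functions. Consider the sets
$$B_a(k)=\{x\in\{0,1\}^n:\ \langle a,x\rangle=k\}.$$
For a cost vector $c$, put $y_i=e^{c_i}$. The characteristic function $\sum_{x\in B_a(k)}e^{\langle c,x\rangle}$ is the coefficient of $t^k$ in $\prod_i(1+y_it^{a_i})$. Dynamic Programming finds all these coefficients in $O(n\|a\|_1)$ operations. By Lemma 2 of [14], a product of $n$ polynomials of total degree $D$ costs only $O(D\ln D\ln n)$ operations with Fast Fourier Transform (FFT). This saves almost a factor of $n$.

For optimization, [14] divides the costs by a small smoothing parameter and takes the logarithm of a coefficient. One therefore needs *relative* accuracy over a large range of costs. Dynamic Programming provides it with a mantissa of $O(\ln n)$ bits, because it never subtracts. The FFT schemes are analyzed in exact arithmetic. Can a better scheme be as fast and still work with a short mantissa?

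Let us fix the model. A *program* is a sequence of operations $v=v'\circ v''$, $\circ\in\{+,-,\times\}$, whose operands are inputs $y_i$, arbitrary real constants, or earlier results. It may depend on all parameters except the costs. Dynamic Programming and the FFT schemes of [14] are programs of this kind. In a *rounded run*, each result is multiplied by its own factor $1+\delta_v$, with arbitrary $|\delta_v|\le e^{-p}$. Thus $p>0$ is proportional to the length of the mantissa.

A program is *$(p,R)$-stable* for polynomials $g_k$ if it computes them exactly in the absence of rounding, and the outputs of every rounded run satisfy
$$|\tilde g_k-g_k(y)|\le\tfrac12\,g_k(y)\qquad\text{for all } y=e^c,\ \|c\|_\infty\le R. \tag{1.1}$$
Our main result is as follows.

*Consider $n\ge2$ polynomials of degree $D/n$ with constant terms one, whose other coefficients are the inputs. Let $R\ge300D^3$. The least number $T$ of operations in a $(p,R)$-stable program for their product satisfies*
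$$T=\Theta(D^2)\qquad\text{if }\ \ln(8D)\le p\le R/2,$$
$$\Omega\Big(\big(1+\tfrac{nR}{p}\big)D\Big)\le T\le O\Big(\big(1+\tfrac{nR}{p}\big)D\ln^2D\Big)\qquad\text{if }\ p\ge10R.$$

Hence, for $10R\le p\le nR$, the product $Tp$ is constant up to logarithms: each factor saved in operations reappears in the length of the numbers. We also prove lower bounds for boolean and unbounded knapsacks, and for a single value of a characteristic function.

The closest predecessor is Miller's theorem [13] that a strong form of stability, required on all inputs, forces a cubic number of multiplications for the matrix product. Our quadratic bound for two factors is a finite-range analogue. Demmel, Dumitriu and Holtz [7] study which polynomials can be evaluated accurately at all, and relate this to Newton polytopes. Trade-offs involving precision are known for linear algorithms for the Fourier transform [1] and for algorithms based on border rank [18].

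For unrestricted programs, Strassen's bound for $n$ linear factors is $\Omega(n\ln n)$ [17]. Larger bounds for polynomial products and knapsacks are known without subtraction [9, 15] or for incremental dynamic programs [10], but these models exclude FFT. The fast methods of [5, 8] choose scalings from the data and measure errors against the Newton polygon. Evidence against fast coefficientwise accuracy came from the $(\min,+)$-convolution hypothesis [5], which has since been refuted [2]. We know of no earlier tight trade-off between operations and precision for the problems considered here.

Our proof attaches an integer point to each multiplication. We show that a multiplication contributes noticeably to an output only if its point lies within distance about $p/R$ of the corresponding polytope. We then show that every output needs many contributions, because a short sum of products has many singular points. This last idea is taken from Kumar [11] and from Chatterjee, Kumar, She and Volk [6], who applied it to elementary symmetric polynomials.

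The restrictions of the model are used in the proofs. We claim nothing about programs with divisions or comparisons, about particular rounding rules, or about methods that find only the optimal value.

**Contents.** Section 2 gives a general lower bound for stable programs. Section 3 applies it to products of polynomials, and Section 4 to knapsack polytopes. The Appendix contains an inequality for norms of factors and the algorithm that attains the upper bound.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e^c$ for the vector $(e^{c_i})$, and $[t^k]F$ for a coefficient of $F$. The $j$th elementary symmetric polynomial is $E_j$. For a polynomial $u=\sum_\alpha u_\alpha y^\alpha$, put
$$\|u\|_c=\sum_\alpha|u_\alpha|\,e^{\langle\alpha,c\rangle},\qquad \hat u=u-u(0).$$
This norm is submultiplicative. By $\operatorname{dist}(\alpha,\mathcal R)$ we mean the $\ell_1$-distance from $\alpha$ to the convex hull of $\mathcal R$. It is infinite if $\mathcal R=\emptyset$.

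## 2 Multiplications in a stable program

Consider finitely many sets $\mathcal R_k\subset\mathbb Z_+^m$ whose points satisfy $\|x\|_1\le\nu$, where $\nu\ge1$. Put
$$g_k(y)=\sum_{x\in\mathcal R_k}y^x,$$
so that $g_k(e^c)$ is the characteristic function of $\mathcal R_k$.

Fix a program computing all $g_k$, and view its intermediate results as polynomials in $y$. Call a multiplication *essential* if neither operand is computed from constants alone. Let $M$ be the number of essential multiplications. If we add a variable $\eta$ to the result of an operation $v$, the $k$th output becomes a polynomial in $y$ and $\eta$. Denote its derivative in $\eta$ at $\eta=0$ by $\bar v_k(y)$.

**Lemma 1** *Let $\ell_k$ be the part of $g_k$ of degree at most one. Then*
$$g_k=\ell_k+\sum_v\lambda_{k,v}P_v, \tag{2.1}$$
*where $v=v'v''$ runs over the essential multiplications, $P_v=\hat v'\hat v''$, and $\lambda_{k,v}=\bar v_k(0)$.*

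**Proof:**
For an essential multiplication,
$$\hat v=v''(0)\,\hat v'+v'(0)\,\hat v''+P_v.$$
For any other operation, $\hat v$ is a linear combination of $\hat v'$ and $\hat v''$. In both cases the coefficients are the partial derivatives of the operation in the run at $y=0$.

Thus the polynomials $\hat v$ satisfy the recurrences of the program linearized at the origin, with sources $y_i$ at the inputs and $P_v$ at the essential multiplications. A unit source at $v$ contributes $\bar v_k(0)$ to the $k$th output. Since $P_v$ has no terms of degree below two, (2.1) follows by linearity. □

In a general program the terms of (2.1) can be huge and cancel each other. Stability limits their size.

**Lemma 2** *Let $\tau=3(M+m)$. If the inequality in (1.1) holds for all rounded runs with costs in the box $[c,c+\tau\mathbf 1]$, then for every essential $v$ and every $k$,*
$$\|v'\|_c\,\|v''\|_c\,\|\bar v_k\|_c\le e^{p+(\nu+1)\tau}g_k(e^c).$$

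**Proof:**
Put $\Delta=2^M$, and consider runs in which only $v$ is rounded. The output $\tilde g_k$ has degree at most $\Delta$ in $y$ and at most $\Delta$ in $\delta_v$. Its derivative at $\delta_v=0$ is $S=v'v''\bar v_k$. Apply Markov's inequality (5.1) to $\tilde g_k-g_k$ on the interval $|\delta_v|\le e^{-p}$. For all costs in the box we get
$$|S(y)|\le\tfrac12\Delta^2e^pg_k(y)\le\tfrac12\Delta^2e^{p+\nu\tau}g_k(e^c).$$
Since $8m^2\Delta^3\le e^\tau$, Lemma 7 of the Appendix applies to $S$. It remains to note that $4\Delta^2\le e^\tau$. □

Consequently, for a $(p,R)$-stable program and $\Lambda=6\nu(M+m)$,
$$\|\lambda_{k,v}P_v\|_c\le e^{p+\Lambda}g_k(e^c)\qquad\text{whenever }\|c\|_\infty\le R-\Lambda. \tag{2.2}$$

Let us now describe outputs that need many terms in (2.1). For $0<\kappa\le1$, call a set $J$ of indices *$(r,\kappa)$-regular* if two conditions hold:

- The polynomials $g_k$, $k\in J$, have no terms of degree below two.
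- Any family of fewer than $r$ polynomials vanishing at the origin has a common zero $y\in\mathbb C^m$ with $\|y\|_\infty\le1$ and $\max_{k\in J}\|\nabla g_k(y)\|_\infty\ge\kappa$.

Throughout the paper we put
$$d=\frac{10p+R}{9R}.$$
Note that $2d+1\le3(1+p/R)$, and that $d<1$ for $p\le R/2$. We say that a point $\alpha$ is *near* $J$ if $\operatorname{dist}(\alpha,\mathcal R_k)\le d$ for some $k\in J$.

**Lemma 3** *Suppose that (2.1) and (2.2) hold with some $\Lambda\ge0$ and $M$ polynomials $P_v$, each a product of two polynomials vanishing at the origin. Let*
$$R\ge10\big(\Lambda+M+4\nu m+\ln\tfrac1\kappa\big). \tag{2.3}$$
*Then there are points $\alpha_v\in\mathbb Z_+^m$ such that, for every $(r,\kappa)$-regular set $J$, at least $r/2$ indices $v$ have $\alpha_v$ near $J$.*

**Proof:**
Let $\alpha_v$ maximize $|P_{v,\alpha}|\,4^{\|\alpha\|_1}$ over $\alpha$, and let $\pi_v$ be the maximum. For $\|y\|_\infty\le1$,
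$$\|\nabla P_v(y)\|_\infty\le\sum_\alpha|P_{v,\alpha}|\,2^{\|\alpha\|_1}\le\pi_v\sum_\alpha2^{-\|\alpha\|_1}=2^m\pi_v.$$

If $\mathcal R_k=\emptyset$, then $\lambda_{k,v}P_v=0$ by (2.2). Otherwise, use (2.2) at $c=h+(\ln4)\mathbf 1$ with $\|h\|_\infty\le0.9R$, which (2.3) permits. Since $|\mathcal R_k|\le(m+1)^\nu$, we obtain
$$|\lambda_{k,v}|\,\pi_v\le e^{p+\Lambda}(4m+4)^\nu\exp\Big(\max_{x\in\mathcal R_k}\langle h,x-\alpha_v\rangle\Big).$$
By duality of norms, the minimum over $h$ of the last exponent is $-0.9R\operatorname{dist}(\alpha_v,\mathcal R_k)$. Also $0.9Rd=p+R/10$ and $2^m(4m+4)^\nu\le e^{4\nu m}$. Therefore $\operatorname{dist}(\alpha_v,\mathcal R_k)>d$ implies
$$\|\lambda_{k,v}\nabla P_v(y)\|_\infty\le e^{\Lambda+4\nu m-R/10}\le\kappa e^{-M},\qquad\|y\|_\infty\le1. \tag{2.4}$$

Suppose that fewer than $r/2$ indices $v$ have $\alpha_v$ near $J$. The factors of the corresponding $P_v$ form a family of fewer than $r$ polynomials. Take their common zero $y$ given by regularity. Both factors of each such $P_v$ vanish at $y$, so $\nabla P_v(y)=0$. The other terms satisfy (2.4), and $\ell_k=0$ for $k\in J$. Hence $\|\nabla g_k(y)\|_\infty\le M\kappa e^{-M}<\kappa$ for all $k\in J$, a contradiction. □

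Substituting $\Lambda=6\nu(M+m)$, we arrive at the following statement.

**Theorem 1** *Let a $(p,R)$-stable program have $M$ essential multiplications, and let*
$$R\ge100\,\nu(M+m)+10\ln\tfrac1\kappa. \tag{2.5}$$
*Then these multiplications can be assigned points of $\mathbb Z_+^m$ so that, for every $(r,\kappa)$-regular set $J$, at least $r/2$ multiplications have their points near $J$.* □

To verify regularity, we use a standard fact [16]. Suppose that some polynomials, fewer than their number of variables, vanish at the origin. Then an irreducible component of their complex zero set through the origin has positive dimension, so it is connected and unbounded. In particular,
$$\text{these polynomials have a common zero with }\|y\|_\infty=1. \tag{2.6}$$

## 3 Computing the product of polynomials

Let $n\ge2$, $w\ge1$ and $D=nw$. Consider
$$F(t)=\prod_{i=1}^nf_i(t)=\sum_{k=0}^Dg_k(y)\,t^k,\qquad f_i(t)=1+\sum_{j=1}^wy_{ij}t^j. \tag{3.1}$$
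Here $m=D$, $\nu=n$, and $\mathcal R_k$ is the multiple-choice knapsack set
$$\mathcal R_k=\Big\{x\in\{0,1\}^{n\times w}:\ \sum_jx_{ij}\le1\ \text{ for all } i,\quad\sum_{i,j}j\,x_{ij}=k\Big\}.$$
For $w=1$ this is $B_{\mathbf 1}(k)$, and $g_k=E_k$.

**Lemma 4** *For $w<k\le D$, the set $\{k\}$ is $(D-k+1,\,(3w)^{-D})$-regular.*

**Proof:**
Since $k>w$, all terms of $g_k$ have degree at least two. Given at most $D-k$ polynomials vanishing at the origin, add $g_1,\dots,g_{k-1}$ to them. By (2.6) there is a common zero with $\|y\|_\infty=1$. At this point $F\equiv1\pmod{t^k}$.

Choose $i,j$ with $|y_{ij}|=1$, and write $f_i(t)=\prod_{l=1}^w(1-\rho_lt)$ with $|\rho_1|$ largest. Cauchy's bound for roots gives $|\rho_l|\le2$. Also $|\rho_1|\ge1/w$, because $1\le\binom wj|\rho_1|^j$. The polynomial $q=f_i/(1-\rho_1t)$ has degree below $w$ and satisfies $\sum_l|q_l|\le3^{w-1}$. Finally,
$$\sum_{l=1}^wq_{l-1}\frac{\partial g_k}{\partial y_{il}}=[t^k]\frac{t\,qF}{f_i}=[t^{k-1}]\frac{F}{1-\rho_1t}=\rho_1^{k-1}.$$
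Thus $\|\nabla g_k(y)\|_\infty\ge3^{1-w}w^{1-k}\ge(3w)^{-D}$. □

**Theorem 2** *Let $R\ge300D^3$. Every $(p,R)$-stable program for the coefficients of (3.1) has*
$$M\ge\frac{nD}{48\,(1+p/R)}.$$
*If $p\le R/2$, then $M\ge D^2/16$.*

**Proof:**
We may assume $M\le D^2/16$. Then (2.5) holds with $\kappa=(3w)^{-D}$. By Theorem 1 and Lemma 4, the number of pairs $(v,k)$ with $\alpha_v$ near $\{k\}$ is at least
$$\sum_{k=w+1}^D\frac{D-k+1}{2}\ge\frac{(D-w)^2}{4}\ge\frac{D^2}{16}.$$
The linear function $\sum_{i,j}j\,x_{ij}$ equals $k$ on $\mathcal R_k$ and is $w$-Lipschitz in the $\ell_1$-norm. So each $v$ occurs in at most $2dw+1\le3w(1+p/R)$ pairs. This proves the first bound.

Now let $p\le R/2$, so that $d<1$, and let $\alpha_v$ be near $\{k\}$. Then $\alpha_v$ is an integer point at distance below one from the unit cube, so it is a vertex of the cube. The $\ell_1$-distance to a vertex is an affine function on the cube. Its minimum over the convex hull of $\mathcal R_k$ is therefore attained in $\mathcal R_k$ and is an integer. Hence $\alpha_v\in\mathcal R_k$. The sets $\mathcal R_k$ are disjoint, so each $v$ occurs in at most one pair. □

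These bounds are attained. Direct multiplication of the factors takes $O(D^2)$ operations on positive numbers, and each term receives at most $2D$ rounding factors. It is therefore stable for $p\ge\ln(8D)$ and any $R$. For longer mantissas we use Lemma 8 of the Appendix. Since the outputs alone require $D$ operations, we have proved the result announced in the Introduction.

**Theorem 3** *Let $R\ge300D^3$, and let $T$ be the least number of operations in a $(p,R)$-stable program for (3.1). If $\ln(8D)\le p\le R/2$, then $T=\Theta(D^2)$. If $p\ge10R$, then*
$$\Omega\big((1+nR/p)D\big)\le T\le O\big((1+nR/p)D\ln^2D\big).$$
□

## 4 Knapsack polytopes in finite precision

We begin with boolean knapsacks with large weights. Fix an integer $s\ge2$. For $L\ge1$, put $N=3L$ and $Q=2N+1$. Take $s+1$ classes of $N$ items each. The items of class $l=1,\dots,s$ have weight $Q^{l-1}$, and those of class $0$ have weight $1+Q+\dots+Q^{s-1}$. Then
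$$n=(s+1)N,\qquad\|a\|_1=Q^s-1=\Theta(n^s). \tag{4.1}$$

Let $k_1,\dots,k_s$ be the digits of $k$ in base $Q$, and let $x^l$, $y^l$ denote the variables of class $l$. No carries can occur, so $B_a(k)$ is given by the equations
$$\langle\mathbf 1,x^0\rangle+\langle\mathbf 1,x^l\rangle=k_l,\qquad l=1,\dots,s. \tag{4.2}$$
Its polynomial is
$$g_k=\sum_{j=0}^N\gamma_jE_j(y^0),\qquad\gamma_j=\prod_{l=1}^sE_{k_l-j}(y^l).$$

**Lemma 5** *If $L<k_l\le N$ for all $l$, and the digits $k_l$ are not all equal, then $\{k\}$ is $(L,16^{-n})$-regular.*

**Proof:**
Every term of $g_k$ has degree at least $k_1\ge2$. Introduce new variables $\sigma_1,\dots,\sigma_L$, and put $\sigma_j=0$ for all other integers $j$. Write $\zeta_i=-y^0_i$. To the given family of fewer than $L$ polynomials, add the $n$ equations
$$\sum_i\zeta_i^{\,j}=\sigma_{j-L},\qquad E_j(y^l)=\sigma_{k_l-j},\qquad j=1,\dots,N,\quad l=1,\dots,s.$$
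There are $n+L$ variables, so some connected unbounded set of solutions contains the origin. On this set $\sigma$ is a polynomial function of $y$. Hence there is a solution with $\|y\|_\infty=1$.

Let us bound $\sigma$ from below. In every class, $|E_j(y^l)|\le2^N\|\sigma\|_\infty$ for $j\ge1$. For class $0$ this follows from Newton's identities and the bound $\sum_j|E_j(y^0)|\le2^N$. In a class containing a variable of modulus one, the polynomial $\sum_jE_j(y^l)t^j$ has a root on the unit circle, so $\sum_{j\ge1}|E_j(y^l)|\ge1$. Therefore $\|\sigma\|_\infty\ge4^{-N}$.

At our solution, $\gamma_j=\sigma_j^s$ for $1\le j\le L$. For any other $j$, the $l$th factor of $\gamma_j$ vanishes unless $j=k_l$. Since the digits are not all equal, these $\gamma_j$ are zero.

The first $L$ power sums of $y^0$ vanish, and hence so do $E_1(y^0),\dots,E_L(y^0)$. It follows that $\partial E_j/\partial y^0_i=\zeta_i^{\,j-1}$ for $1\le j\le L$. Thus
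$$\sum_i\zeta_i^{\,h}\,\frac{\partial g_k}{\partial y^0_i}=\sum_{j=1}^L\sigma_j^s\,\sigma_{j+h-1-L},\qquad h=2,\dots,2L.$$
The right-hand sides are all the coefficients of the product of $\sum_j\sigma_j^st^{L-j}$ and $\sum_j\sigma_jt^{j-1}$. Inequality (5.3) now gives
$$4^{-n}\le\|\sigma\|_\infty^{s+1}\le4^L\cdot2LN\,\|\nabla g_k(y)\|_\infty\le4^n\|\nabla g_k(y)\|_\infty.$$
□

**Theorem 4** *Fix $s\ge2$, take the weights of (4.1), and let $R\ge300n^2\|a\|_1$. Every $(p,R)$-stable program for the characteristic functions of $B_a(k)$, $0\le k\le\|a\|_1$, has*
$$M=\Omega\left(\frac{n\|a\|_1}{(1+p/R)^s}\right),$$
*with a constant depending only on $s$.*

**Proof:**
We may assume $M\le n\|a\|_1$. Then (2.5) holds with $m=\nu=n$ and $\kappa=16^{-n}$. Lemma 5 applies to $(2L)^s-2L\ge\frac12(2L)^s$ values of $k$, and each has at least $L/2$ multiplications near it. By (4.2), one point is near at most $(2d+1)^s$ values. Hence
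$$M\ge\frac{L\,(2L)^s}{4\cdot3^s(1+p/R)^s}.$$
□

For $s=1$ the same bound holds with $a=\mathbf 1$, by Theorem 2. Thus, on these instances, Dynamic Programming is optimal up to a constant for all precisions from $\ln(8n)$ to any fixed multiple of $R$. For $s\ge2$ we do not know whether the exponent $s$ in the denominator is best possible.

Next we turn to the sets $B_a^\infty(k)=\{x\in\mathbb Z_+^n:\langle a,x\rangle=k\}$, with arbitrary positive integer weights. The optimization scheme (3.5) of [14] computes the first $b+1$ coefficients of
$$F(t)=\prod_{i=1}^n(1-y_it^{a_i})^{-1}=\sum_{k\ge0}g_k(y)\,t^k. \tag{4.3}$$
Put $W=\|a\|_\infty$ and $A=\|a\|_1$.

**Lemma 6** *For $k_0>W$, the set $J=\{k_0,\dots,k_0+W-1\}$ is $(n,(2+2A)^{-A})$-regular.*

**Proof:**
There are no terms of degree below two, since $k_0>W$. By (2.6), it suffices to bound the gradients from below at an arbitrary point with $\|y\|_\infty=1$. Put $\beta_k=\|\nabla g_k(y)\|_\infty$ and $\beta=\max_{k\in J}\beta_k$. Euler's identity and differentiation of (4.3) give
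$$k\,g_k=\sum_ia_iy_i\frac{\partial g_k}{\partial y_i},\qquad\frac{\partial g_k}{\partial y_i}=g_{k-a_i}+y_i\frac{\partial g_{k-a_i}}{\partial y_i}.$$
So $|g_k|\le A\beta_k$ for $k\ge1$, and $\beta_k\le(1+A)\max_{k-W\le j<k}\beta_j$ for $k>W$. By induction,
$$|g_k(y)|\le(1+A)^A\beta,\qquad k_0\le k<k_0+A.$$

All reciprocal roots of the polynomial $1/F$ have modulus at most one, and one of them, $\rho$, has modulus one. Hence $q=(1/F)/(1-\rho t)$ has degree below $A$ and satisfies $\sum_j|q_j|\le2^A$. Comparing the coefficients of $t^{k_0+A-1}$ in $qF=1/(1-\rho t)$, we get $1\le2^A(1+A)^A\beta$. □

**Theorem 5** *Let $a$ be any vector of positive integers, $b\ge4\|a\|_\infty$, and $R\ge300n^2b^2$. Every $(p,R)$-stable program for the first $b+1$ coefficients of (4.3) has*
$$M\ge\frac{nb}{12\,\|a\|_\infty(1+p/R)}.$$

**Proof:**
We may assume $M\le nb$. Since $A\le nb$, condition (2.5) holds with $m=n$, $\nu=b$ and $\kappa=(2+2A)^{-A}$. Lemma 6 gives at least $b/2$ regular intervals inside $\{0,\dots,b\}$. Each has at least $n/2$ multiplications near it. The function $\langle a,\cdot\rangle$ is $W$-Lipschitz, so one point is near at most $(2d+1)W$ intervals. □

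For bounded weights and $p=O(R)$, this matches the $O(nb)$ operations of Dynamic Programming.

Finally, let us show that the trade-off also occurs for a single output. Let $n\ge2$ and $b=2n+1$. Take $n$ items of weight one, with variables $y_i$. For each $k=0,\dots,n$, add an item of weight $b-k$ with variable $z_k$. Every point of $B_a(b)$ uses exactly one heavy item, so the polynomial of this set is
$$G(y,z)=\sum_{k=0}^nz_kE_k(y).$$
Here we bound the cost per unit of weight.

**Theorem 6** *Let $R\ge300n^3$. Suppose that a program computes $G$ exactly, and that its rounded runs have relative error at most $\frac12$ whenever $|c_i|\le Ra_i$ for all items. Then*
$$M\ge\frac{n^2}{144\,(1+p/R)}.$$
*For $R\le p\le nR$, this bound is attained up to a factor $O(\ln^2n)$.*

**Proof:**
Assume $M\le n^2/144$. Append to the program the backward computation of all derivatives $\bar v$ by the chain rule, as in Baur and Strassen [3]. The extended program computes $\partial G/\partial z_k=E_k(y)$ for all $k$. Its essential multiplications are among the products $v'v''$, $\bar vv''$ and $\bar vv'$, where $v$ is essential in the original program.

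The derivatives of the output $E_k$ with respect to additive perturbations of these three products are, respectively,
$$\partial\bar v/\partial z_k,\qquad\partial v'/\partial z_k,\qquad\partial v''/\partial z_k.$$
The first formula is the equality of mixed derivatives. For the second, note that $\bar vv''$ is added to the derivative associated with $v'$. The backward computation carries this quantity to $z_k$ with weight $\partial v'/\partial z_k$. The third formula is symmetric.

Apply Lemma 1 to the extended program and then set $z=0$. We obtain a representation (2.1) of the polynomials $E_k$ with $3M$ terms
$$\lambda P=\frac{\partial u_1}{\partial z_k}(0)\cdot(\hat u_2\hat u_3)\big|_{z=0},$$
where $(u_1,u_2,u_3)$ is a cyclic shift of $(\bar v,v',v'')$.

Put $\tau=3(M+2n+1)\le R$, and let the light items have costs $\|c\|_\infty\le R-\tau$. Give $z_k$ the cost $nR$ and the other heavy items the cost $-nR$. Call the full cost vector $c^*$. Then
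$$G(e^{c^*})\le2e^{nR}E_k(e^c),\qquad|\lambda|\,e^{nR}\le\|u_1\|_{c^*}.$$
Lemma 2, applied to the *original* program at $c^*$, gives (2.2) with $\Lambda=(n+2)\tau+1\le8n^3$. Condition (2.3) holds for $3M$ terms, $m=\nu=n$ and $\kappa=3^{-n}$. Lemmas 3 and 4, together with the count in Theorem 2 for $w=1$, yield $3M\ge n^2/(48(1+p/R))$.

For the upper bound, compute all $E_k$ directly if $p<10R$, and by Lemma 8 otherwise. Then form the positive sum $G$. □

## 5 Appendix: Polynomial inequalities and blockwise FFT

### 5.1 Norms of factors

We use two classical results. Markov's inequality [4] states that a univariate polynomial $q$ of degree at most $\Delta$ satisfies
$$\max_I|q'|\le\frac{2\Delta^2}{|I|}\max_I|q| \tag{5.1}$$
on any real segment $I$. It extends to complex coefficients by considering $\Re(\theta q)$ with $|\theta|=1$.

Let $\mathcal M_r(u)$ be the geometric mean of $|u|$ on the torus $|y_1|=\dots=|y_m|=r$. This quantity is multiplicative. If $u$ has degree $d_i$ in $y_i$, Mahler's inequality [12] states that $|u_\alpha|\,r^{\|\alpha\|_1}\le\mathcal M_r(u)\prod_i\binom{d_i}{\alpha_i}$. Summing over $\alpha$, we get
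$$\|u\|_0=\sum_\alpha|u_\alpha|\le(1+1/r)^{d_1+\dots+d_m}\mathcal M_r(u). \tag{5.2}$$
For univariate polynomials and $r=1$, this implies
$$\|u_1\|_0\,\|u_2\|_0\le2^{\deg(u_1u_2)}\|u_1u_2\|_0. \tag{5.3}$$

The degrees in a program can be exponential in its length, so a loss like that in (5.3) is too large for Lemma 2. The next lemma replaces it by a change of scale.

**Lemma 7** *Let $S=u_1u_2u_3$ be a polynomial in $m$ variables of degree at most $\Delta$, where $\Delta\ge1$. Suppose that $|S(y)|\le K$ whenever $e^{c_i}\le y_i\le8m^2\Delta^3e^{c_i}$ for all $i$. Then*
$$\|u_1\|_c\,\|u_2\|_c\,\|u_3\|_c\le8K.$$

**Proof:**
We may assume $S\ne0$ and, after scaling the variables, $c=0$. Put $r=m\Delta$ and $I=[r,8m^2\Delta^3]$.

For a univariate $q$ of degree at most $\Delta$, inequality (5.1) gives $\max_I|q^{(j)}|\le(2mr)^{-j}\max_I|q|$. The Taylor expansion at $r$ then shows that
$$|q(z)|\le e^{1/m}\max_I|q|\qquad\text{for all complex } z \text{ with } |z|\le r.$$
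Applying this to one variable at a time, we get $\mathcal M_r(S)\le eK$. By (5.2),
$$\|u_1\|_0\,\|u_2\|_0\,\|u_3\|_0\le(1+1/r)^{m\Delta}\mathcal M_r(S)\le e^2K.$$
□

### 5.2 Multiplying polynomials with a given precision

Written in real arithmetic, the FFT multiplication scheme (4.11) of [14] is bilinear, has bounded constants, and has depth $O(\ln D)$ for degrees up to $D$. Expand an output of a rounded run. It is a sum of $D^{O(1)}$ terms. Each term is a product of one coefficient from each operand, a constant of size at most $D^{O(1)}$, and $O(\ln D)$ rounding factors. So the absolute error is at most $D^{O(1)}e^{-p}$ times the product of the largest coefficients of the operands.

For a polynomial with positive coefficients, call the ratio of the largest to the smallest its *spread*. Every coefficient of a product is at least the product of the two smallest coefficients of the operands. Hence, for operands with spreads $K_1$ and $K_2$, every coefficient has relative error at most
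$$D^{O(1)}K_1K_2\,e^{-p}. \tag{5.4}$$

**Lemma 8** *Let $R\ge300D^3$ and $p\ge10R$. There is a program with $O((1+nR/p)D\ln^2D)$ operations that computes the coefficients of (3.1) exactly, and whose rounded runs have relative error at most $\frac14$ for $\|c\|_\infty\le R$.*

**Proof:**
Put $h=\min\{n,\lfloor p/(10R)\rfloor\}$. Let $H$ be a product of $l\le n$ of the factors. Its coefficient $H_k$ is a sum of at most $(w+1)^n\le e^R$ positive terms, indexed by the vectors $(j_1,\dots,j_l)\in\{0,\dots,w\}^l$ with sum $k$. If $l\le h$, the spread of $H$ is therefore at most $e^{3hR}$.

For general $l$, we cut $H$ into pieces of small spread. Let $0\le k<k'\le lw$, with
$$k'-k\le\theta(k):=\max\{1,\ \lfloor\min(k,lw-k)/n\rfloor\}.$$
A vector with sum $k$ has an entry with $w-j_i\ge\lceil(lw-k)/l\rceil\ge k'-k$. A vector with sum $k'$ has an entry with $j_i\ge\lceil k'/l\rceil\ge k'-k$. So we can pass from either sum to the other by changing one entry, which changes the term by a factor of at most $e^{2R}$. Therefore
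$$e^{-3R}\le H_{k'}/H_k\le e^{3R}.$$

The sequence $k_0=0$, $k_{j+1}=k_j+\theta(k_j)$ reaches $lw$ in $O(n\ln D)$ steps, because $\theta(k)\ge1$ and $\theta(k)\ge\min(k,lw-k)/(2n)$. Cut $H$ at every $h$th point of this sequence. We obtain $O((n/h)\ln D)$ pieces, each of spread at most $e^{6hR}$. The cuts do not depend on $y$.

The algorithm is as follows.

1. Split the factors into $\lceil n/h\rceil$ groups of size at most $h$. Compute the product of each group by a balanced tree of FFT multiplications.
2. Multiply the group products one after another. At each step, cut the current product into pieces, multiply every piece by the next group product using FFT, and add the shifted results.

Step 1 takes $O(D\ln^2D)$ operations. In Step 2, a piece of length $\ell$ costs $O((\ell+hw)\ln D)$ operations, so each group costs $O(D\ln^2D)$. Since $n/h=O(1+nR/p)$, the total is as stated.

Measure the error of a computed polynomial by $\max_k|\ln(\tilde H_k/H_k)|$. While the errors of the operands are at most one, every FFT call has $K_1K_2\le e^{9hR+4}$. Since $p\ge10hR$, its relative error is at most $D^{O(1)}e^{-R}$ by (5.4). The shifted results are positive, so adding them causes no cancellation.

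Thus the error of a product is at most the sum of the errors of its operands plus $D^{O(1)}e^{-R}$. After all $n-1$ products it is still $D^{O(1)}e^{-R}$. This gives relative error at most $\frac14$ once $D$ exceeds an absolute constant. For smaller $D$ we use direct multiplication. □
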